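# Random Features Hardly Underestimate the Spectral Norm of a Gaussian Kernel Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—The spectral norm of an n-by-n kernel matrix $K$ can be estimated by $\|Z\|^2$, where $Z$ holds $q$ random Fourier features. Known relative error guarantees need $q$ to exceed $n/\|K\|$, the very quantity one does not know. We show that, for the Gaussian kernel, half of the guarantee needs no condition on the data. On every data set, of any size and dimension, $q=\exp(O(\ln^2(1/\varepsilon)))$ features give $\|Z\|^2\ge(1-\varepsilon)\|K\|$ with probability at least 0.9.**

**This quasi-polynomial count is necessary. The worst-case relative underestimation is of order exactly $q^{-2/(p+4)}$ in each fixed dimension $p$, and it is $\exp(-\Theta(\sqrt{\ln q}))$ over all dimensions. For the rational quadratic kernel it does not tend to zero at all. The main tool is a dimension-free fourth moment inequality for characteristic functions.**

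***Index Terms*—random feature, kernel matrix, spectral norm, lower tail, entropy power inequality**

## I. Introduction

Cao, Shafaei, Yang and Lan [1] estimate the spectral norm of a kernel matrix $K\in\mathbb R^{n\times n}$ by running power iteration on a random feature matrix $Z\in\mathbb R^{n\times q}$ [2]. They call the method RFPI. Assuming $\|K\|=\Theta(n)$, they show that $\|Z\|^2$ has relative error $\tilde O(1/\sqrt q)$. Some assumption is needed, because $\|Z\|^2$ is typically at least $n/q$, which can be far above $\|K\|$.

This paper asks about the other direction: without any assumption on the data, how far *below* $\|K\|$ can $\|Z\|^2$ fall? This is the harmful direction when the norm is used to set a step size or to evaluate a generalization bound. An overestimate is then conservative, while an underestimate voids the guarantee.

Existing results do not settle the question. Entrywise bounds [3], [4] give only additive error. Matrix concentration [5], [6] gives relative error $\varepsilon$ with $\tilde O(r/\varepsilon^2)$ features, where $r=n/\|K\|$. Spectral approximation of a regularized kernel matrix needs a number of features that grows with $n$ [7]. Lower tail bounds for sample covariances [8] assume a bounded ratio between fourth and squared second moments, which Fourier features lack. The algorithms in [9], [10] reach relative error on all data, but they use density estimation data structures and do not describe $\|Z\|$. To our knowledge, no data-independent bound on the underestimation that tends to zero with $q$ was known.

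We make three contributions. First, we prove such a bound for the Gaussian kernel, both in fixed dimension and uniformly over dimensions. Second, we show that both rates are sharp. In particular, the rate $1/\sqrt q$ fails already on the line, and no power of $q$ holds in all dimensions. Third, we show that the dimension-free statement is false for the rational quadratic kernel, so it cannot follow from a general theorem on bounded features.

Our fourth moment inequality is a Gaussian counterpart, for arbitrary point sets, of additive energy bounds on discrete cubes [11], [12], [13]. The closest is Shao's bound $|A|^{3-c/\ln N}$ on the energy of $A\subseteq\{0,\dots,N-1\}^p$ [13]. Those bounds use induction on coordinates. We instead work across scales, borrowing the conditional copies of Tao's entropic Balog–Szemerédi–Gowers argument [14], [15]. We also use the classical ball growing procedure [16].

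TABLE I
Notations

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $\lambda$, $r$ | $\lVert K\rVert$ and $n/\lVert K\rVert$ |
| $v$ | nonnegative unit top eigenvector of $K$ |
| $\hat u(w)$ | $\sum_j u_je^{\mathrm iw^Tx_j}$, for $u\in\mathbb R^n$ |
| $\hat\mu(w)$ | $\int e^{\mathrm iw^Tx}d\mu(x)$, for a measure $\mu$ |
| $c$, $C$ | positive absolute constants that may change between uses |

## II. One-Sided Approximation of the Spectral Norm

Table I collects our notation. Let $x_1,\dots,x_n\in\mathbb R^p$ and $K(i,j)=\exp(-\|x_i-x_j\|^2/2)$. Other bandwidths follow by rescaling the data. Draw $w\sim N(0,I_p)$ and an independent $b$ uniform in $[0,2\pi]$, and define $z\in\mathbb R^n$ by

$$z(i)=\sqrt2\cos(w^Tx_i+b).$$

As in [1], the columns of $Z$ are $q$ independent copies of $z/\sqrt q$. We have $\mathbb E zz^T=K$ and $\|z\|^2\le 2n$. Since $u^Tz=\sqrt2\,\mathrm{Re}(e^{\mathrm ib}\hat u(w))$,

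$$\mathbb E(u^Tz)^2=\mathbb E|\hat u(w)|^2=u^TKu,\qquad \mathbb E(u^Tz)^4=\tfrac32\,\mathbb E|\hat u(w)|^4. \tag{1}$$

We need three lemmas. The first reduces our task to finding a good test matrix.

**Lemma II.1** (Test Matrix). *Let $M$ be positive semidefinite with trace at most 1, and let $\xi=z^TMz$. If $\mathbb E\xi\ge(1-\varepsilon/2)\lambda$ and $\mathbb E\xi^2\le B\lambda^2$, then*

$$\Pr\{\|Z\|^2<(1-\varepsilon)\lambda\}\le\exp(-q\varepsilon^2/(8B)).$$

*Proof.* We have $\|Z\|^2\ge\mathrm{tr}(MZZ^T)$, which is an average of $q$ independent copies of $\xi\ge0$. Such an average falls $t$ below its mean with probability at most $\exp(-qt^2/(2\mathbb E\xi^2))$ [17]. Take $t=\varepsilon\lambda/2$. □

The choice $M=vv^T$ can have $B$ of order $r$, and then it needs $q\gtrsim r/\varepsilon^2$. The case $q\le r$ will be easy. To cover the range in between, we cut $v$ into pieces of small radius and show that such pieces have smaller fourth moments.

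**Lemma II.2** (Localization). *Let $0<\theta\le1/16$, and put*

$$\ell=\sqrt{2\ln(r/\theta)},\qquad \Delta=\ell\,\big(1+2\theta^{-1}\ln(r/\theta^2)\big).$$

*There are disjoint clusters of data points, each contained in a ball of radius $\Delta$, such that the restrictions $v^{(1)},v^{(2)},\dots$ of $v$ to the clusters satisfy*

$$\sum_l (v^{(l)})^TKv^{(l)}\ge(1-4\theta)\lambda .$$

*Proof.* Write $m(A)=\sum_{i\in A}v_i^2$, and start with $R=\{1,\dots,n\}$. For a center $i\in R$, let $B_t=\{j\in R:\|x_j-x_i\|\le t\ell\}$. While some center has $m(B_1)\ge\theta^2/r$, take the least integer $t\ge1$ with $m(B_{t+1})\le(1+\theta)m(B_t)$. Make $B_t$ a cluster, discard $B_{t+1}\setminus B_t$, and remove $B_{t+1}$ from $R$.

By minimality, $(1+\theta)^{t-1}\theta^2/r\le1$, so $t\ell\le\Delta$. The discarded indices have total mass at most $\theta$.

In $\lambda=\sum_{i,j}v_iK(i,j)v_j$, the pairs that do not share a cluster are of three kinds.

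- Pairs at distance greater than $\ell$ contribute at most $(\theta/r)\|v\|_1^2\le\theta\lambda$.
- Pairs with a discarded index contribute at most $2\theta\lambda$, because $v_i(Kv)_i=\lambda v_i^2$.
- Every other such pair is within distance $\ell$ and lies in the final set $R$.

Each row of $K$ has squared norm $K^2(i,i)\le\lambda K(i,i)=\lambda$. By the Cauchy–Schwarz inequality and the stopping rule, pairs of the third kind contribute at most $\|v\|_1\sqrt\lambda\,\theta/\sqrt r\le\theta\lambda$. □

**Lemma II.3** (Fourth Moment Inequality). *Let $\mu$ be a finitely supported probability measure in a ball of radius $\Delta\ge2$ in $\mathbb R^p$. Then*

$$\mathbb E|\hat\mu(w)|^4\le C\big(\mathbb E|\hat\mu(w)|^2\big)^{1+c/\ln\Delta}. \tag{2}$$

The constants do not depend on $p$. We prove this lemma in Section III.

### A. Main Result

**Theorem II.4.** *For every data set in $\mathbb R^p$, every $q\ge1$ and every $0<\varepsilon\le1/2$,*

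$$\Pr\{\|Z\|^2<(1-\varepsilon)\|K\|\}\le\exp\Big(-\frac{q\varepsilon^2}{16}\Big(\frac\varepsilon p\Big)^{p/2}\Big) \tag{3}$$

*and*

$$\Pr\{\|Z\|^2<(1-\varepsilon)\|K\|\}\le\exp(-c\,\varepsilon^2q^{\kappa}),\qquad \kappa=\frac{c}{\ln(\varepsilon^{-1}\ln 3q)}. \tag{4}$$

*Proof.* We begin with (3). For $s>0$, define

$$f(s)=\sum_{i,j}v_iv_jK(i,j)^s=(2\pi s)^{-p/2}\int|\hat v(y)|^2e^{-\|y\|^2/(2s)}dy .$$

The integral shows that $s^{p/2}f(s)$ is nondecreasing, and $f(1)=\lambda$.

Let $\eta=\varepsilon/p$ and $M(i,j)=v_iv_jK(i,j)^\eta$. This matrix is positive semidefinite, has trace 1 and has nonnegative entries. For $\xi=z^TMz$,

$$\mathbb E\xi=f(1+\eta)\ge(1+\eta)^{-p/2}\lambda\ge(1-\varepsilon/2)\lambda,\qquad \xi\le2f(\eta)\le2\eta^{-p/2}\lambda .$$

Since $\mathbb E\xi\le\lambda$, Lemma II.1 applies with $B=2\eta^{-p/2}$ and gives (3).

For (4), take $c$ small enough that $\kappa\le1$. We have $\|z\|^2=n+\sum_i\cos(2w^Tx_i+2b)$, and shifting $b$ by $\pi/2$ flips the sign of the sum. So $\|z\|^2\ge n$ with probability at least $1/2$. As $\|Z\|$ is at least the norm of each column,

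$$\Pr\{\|Z\|^2\ge (r/q)\lambda\}\ge1-2^{-q}. \tag{5}$$

This proves (4) when $r\ge q$.

Suppose $r<q$. Apply Lemma II.2 with $\theta=\varepsilon/8$, and let $M=\sum_lv^{(l)}(v^{(l)})^T$. Then $\mathrm{tr}\,M\le1$ and $\mathbb E\xi\ge(1-\varepsilon/2)\lambda$. Moreover $\ln\Delta\le C\ln(\varepsilon^{-1}\ln3q)$. Since $|\hat\mu|\le1$, inequality (2) therefore holds on each cluster with exponent $1+\kappa$, if $c$ in (4) is small enough.

For $u=v^{(l)}$, apply it to $\mu=\sum_iu_i\delta_{x_i}/\|u\|_1$. Using $\|u\|_1^2\le n\|u\|^2$ and $u^TKu\le\lambda\|u\|^2$, we obtain

$$\mathbb E|\hat u(w)|^4\le C\|u\|_1^{2-2\kappa}(u^TKu)^{1+\kappa}\le C\lambda^2r^{1-\kappa}\|u\|^4 .$$

By (1) and Minkowski's inequality,

$$\sqrt{\mathbb E\xi^2}\le\sum_l\sqrt{\mathbb E(z^Tv^{(l)})^4}\le C\lambda r^{(1-\kappa)/2}\sum_l\|v^{(l)}\|^2\le C\lambda q^{(1-\kappa)/2}.$$

Lemma II.1 with $B=Cq^{1-\kappa}$ gives (4). □

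### B. Implications of the Main Result

The first implication is that RFPI can be made safe with parameters chosen before seeing the data. Starting from $u_0\sim N(0,I_n)$, RFPI repeats $y\leftarrow Z^Tu/\|Z^Tu\|$ and $u\leftarrow Zy/\|Zy\|$ for $T$ rounds. It outputs $(u^TZy)^2$.

**Corollary II.5.** *There is an absolute constant $C_0$ with the following property. If $0<\varepsilon\le1/2$ and $q\ge\exp(C_0\ln^2(1/\varepsilon))$, then on every data set $\|Z\|^2\ge(1-\varepsilon)\|K\|$ with probability at least 0.9. If also $T\ge\ln(8000q)/(2\varepsilon)$, then RFPI outputs at least $(1-2\varepsilon)\|K\|$ with probability at least 0.8.*

*Proof.* For $C_0\ge1$ we have $\ln(\varepsilon^{-1}\ln3q)\le3\sqrt{\ln q}$, so

$$\kappa\ln q\ge(c/3)\sqrt{\ln q}\ge(c/3)\sqrt{C_0}\ln(1/\varepsilon).$$

For large $C_0$, the bound (4) is thus at most 0.1.

Let $m_j=\sum_i\lambda_i^jg_i^2$. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the at most $q$ nonzero eigenvalues of $ZZ^T$, and the $g_i$ are the corresponding coordinates of $u_0$. The output of RFPI is $m_{2T}/m_{2T-1}$. The sequence $m_j$ is log-convex, so the output is at least

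$$(m_{2T}/m_0)^{1/(2T)}\ge\|Z\|^2(g_1^2/m_0)^{1/(2T)}.$$

With probability at least 0.9, both $g_1^2\ge1/400$ and $m_0\le20q$. The last factor is then at least $1-\varepsilon$. □

The second implication concerns exact rates. Let $\varepsilon_p(q)$ be the infimum of all $\varepsilon>0$ such that $\Pr\{\|Z\|^2<(1-\varepsilon)\|K\|\}\le1/5$ for every finite data set in $\mathbb R^p$.

**Corollary II.6.** *As $q\to\infty$,*

$$\varepsilon_p(q)=\Theta_p\big(q^{-2/(p+4)}\big)\ \text{ for each fixed } p,\qquad \sup_p\varepsilon_p(q)=\exp\big(-\Theta(\sqrt{\ln q})\big).$$

*Proof.* For the upper bounds, use (3) with $\varepsilon=4p\,q^{-2/(p+4)}$, and Corollary II.5 with $\varepsilon=\exp(-\sqrt{\ln q/C_0})$. For the lower bounds, use Theorem IV.3 below, first with $p$ fixed and then with $p=\lceil\sqrt{\ln q}\,\rceil$. □

Overestimation has no such bound. For widely separated points $r$ is close to $n$, so (5) shows that it is unbounded for every $q$.

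## III. Proof of the Fourth Moment Inequality

The idea is as follows. If the fourth moment is $e^{-h}$ times the second, then a reweighting of $\mu$ carries only $O(h)$ information at each length scale. There are $O(\ln\Delta)$ scales, so the second moment is at least $e^{-O(1+h\ln\Delta)}$.

We use two standard tools. Below, $I(\cdot\,;\cdot)$ is mutual information and $\mathrm{KL}$ is relative entropy, both in nats.

**Lemma III.1** (Geometric Brascamp–Lieb Inequality [18], [19]). *Let unit vectors $a_l\in\mathbb R^2$ and weights $c_l>0$ satisfy $\sum_lc_la_la_l^T=I_2$. Let $G$ be a $p\times2$ standard Gaussian matrix. For measurable $f_l\ge0$ on $\mathbb R^p$,*

$$\mathbb E\prod_lf_l(Ga_l)^{c_l}\le\prod_l\big(\mathbb Ef_l(w)\big)^{c_l}.$$

For finitely valued random vectors, define $J_a(U)=I(U;U+\sqrt a\,w)$ and $J_a(U\mid W)=I(U;U+\sqrt a\,w\mid W)$. The noise $w$ is independent of everything else.

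**Lemma III.2** (Gaussian Channel). *For $a,a'>0$, the following hold.*

1. *$J_a(U)\le\mathbb E\|U-x\|^2/(2a)$ for every fixed $x$.*
2. *$J_{a+a'}(U+V)\le J_a(U)+J_{a'}(V)$, even if $U$ and $V$ are dependent.*
3. *$J_a(U)-I(U;W)\le J_a(U\mid W)\le J_a(U)$.*
4. *$J_{2a}(U-U')\ge J_a(U)$ if $U'$ is an independent copy of $U$.*
5. *$\mathbb E\|U-\mathbb E[U\mid U+w]\|^2\le2J_1(U)$.*

*Proof.* Item 1 bounds the information by the average divergence of the channel output from $N(x,aI_p)$. Item 2 follows from data processing and subadditivity of entropy, applied to $(U+\sqrt a\,w,\,V+\sqrt{a'}\,w')$ with independent noises. Item 3 holds because $J_a(U)-J_a(U\mid W)=I(W;U+\sqrt a\,w)$. Item 4 is the entropy power inequality [20] for the difference of two independent copies of $U+\sqrt a\,w$. For item 5, the identity of [21] says that $2J_1(U)$ is the integral of the minimum mean square error over signal-to-noise ratios in $[0,1]$, and this error is nonincreasing. □

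*Proof of Lemma II.3.* Let $Q(s)=\mathbb E|\hat\mu(\sqrt s\,w)|^4$. Define $L,h\ge0$ by

$$\mathbb E|\hat\mu(w)|^2=e^{-L},\qquad Q(1)=e^{-L-h}.$$

It suffices to prove

$$L\le C(1+h\ln\Delta), \tag{6}$$

since then $h\ge L/(C\ln\Delta)-2$, which is (2).

*Step 1: the fourth moment remains large at a wider frequency scale.* Put $s_0=12/7$. The vectors

$$a_1=(2,\sqrt3)/\sqrt7,\qquad a_2=(2,-\sqrt3)/\sqrt7,\qquad a_3=(0,1)$$

with weights $7/8,\,7/8,\,1/4$ satisfy the hypothesis of Lemma III.1. Let $y=Ga_1$ and $y'=Ga_2$, so that $y-y'=\sqrt{s_0}\,Ga_3$.

The vectors $y,y'$ are standard Gaussian with correlation $1/7>0$. They can therefore be realized as conditionally i.i.d. given a common Gaussian vector. Hence $\mathbb EF(y)\overline{F(y')}\ge|\mathbb EF(y)|^2$ for every bounded $F$.

Apply this to $F(y)=g(y)e^{\mathrm iy^Tx}$ with $g=|\hat\mu|^2\overline{\hat\mu}$. Averaging over $x\sim\mu$ and using Jensen's inequality gives

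$$\mathbb E\,g(y)\overline{g(y')}\,\hat\mu(y-y')\ge|\mathbb E\,g(y)\hat\mu(y)|^2=Q(1)^2 .$$

By Lemma III.1 and $|\hat\mu|\le1$, the left side is at most

$$\big(\mathbb E|\hat\mu(w)|^{24/7}\big)^{7/4}Q(s_0)^{1/4}\le e^{-7L/4}Q(s_0)^{1/4}.$$

Therefore

$$Q(s_0)\ge e^{-L-8h}. \tag{7}$$

*Step 2: a nearly additive quadruple with nearly independent triples.* Write $S=X_1+X_2-X_3-X_4$. Expanding the fourth power gives $Q(s)=\mathbb E_{\mu^{\otimes4}}\,e^{-s\|S\|^2/2}$.

From now on, let $(X_1,\dots,X_4)$ have the law $\nu$ with density $e^{-s_0\|S\|^2/2}/Q(s_0)$ relative to $\mu^{\otimes4}$. Let $\sigma=\mathbb E\|S\|^2$. By (7) and Jensen's inequality,

$$e^{7h}\ge Q(1)/Q(s_0)=\mathbb Ee^{5\|S\|^2/14}\ge e^{5\sigma/14},$$

so $\sigma\le20h$.

The law $\nu$ is invariant under the swaps $1\leftrightarrow2$, $3\leftrightarrow4$ and $(1,2)\leftrightarrow(3,4)$. So all four variables have the law of one variable $X$, and all four triples have the same entropy. Put

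$$D=\mathrm{KL}(X\,\|\,\mu),\qquad \tau=I(X_1;X_2)+I(X_3;X_1,X_2).$$

Since $\tau$ is three times the entropy of $X$ minus the entropy of any triple,

$$I(X_i;X_j,X_l)\le\tau\quad\text{for all distinct } i,j,l. \tag{8}$$

The chain rule and (7) give

$$4D+\tau+I(X_4;X_1,X_2,X_3)=\mathrm{KL}(\nu\,\|\,\mu^{\otimes4})\le L+8h-\tfrac67\sigma. \tag{9}$$

Next, let $Y$ be any random vector jointly distributed with $X$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. We have $e^{-L}=\iint e^{-\|x-x'\|^2/2}d\mu(x)\,d\mu(x')$, so the Gibbs variational principle yields

$$L\le\mathrm{KL}\big((X,X')\,\|\,\mu^{\otimes2}\big)+\tfrac12\mathbb E\|X-X'\|^2 .$$

The divergence equals $2D+I(X;X')$. By data processing,

$$L\le2D+I(X;Y)+\mathbb E\|X-\mathbb E[X\mid Y]\|^2. \tag{10}$$

Taking $X=X_4$ and $Y=X_1+X_2-X_3$ gives $L\le2D+I(X_4;X_1,X_2,X_3)+\sigma$. Together with (9),

$$2D+\tau\le8h+\sigma/7\le11h. \tag{11}$$

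*Step 3: each scale carries $O(h)$ information.* Let $W=(X_3,X_4)$, and let $(X_1',X_2')$ be a conditionally independent copy of $(X_1,X_2)$ given $W$. Put $U=X_1-X_1'$ and $S'=X_1'+X_2'-X_3-X_4$. Fix $a\ge1$. Items 3 and 4 of Lemma III.2, with (8), give

$$J_{2a}(U)\ge J_{2a}(U\mid W)\ge J_a(X_1\mid W)\ge J_a(X)-\tau. \tag{12}$$

For a bound in the other direction, the chain rule and conditional independence give

$$I(U;X_2)\le I(X_1;X_2)+I(X_1';X_1,X_2)\le\tau+I(X_1';W)\le2\tau .$$

Using item 3 twice,

$$J_{2a}(U)-2\tau\le J_{2a}(U\mid X_2)=J_{2a}(U+X_2\mid X_2)\le J_{2a}(U+X_2). \tag{13}$$

Now $U+X_2=X_2'+(S-S')$. As $S$ and $S'$ are conditionally i.i.d., $\mathbb E\|S-S'\|^2\le2\sigma\le40h$. Items 2 and 1 give

$$J_{2a}(U+X_2)\le J_{3a/2}(X)+J_{a/2}(S-S')\le J_{3a/2}(X)+40h. \tag{14}$$

Combining (11)–(14),

$$J_a(X)\le J_{3a/2}(X)+73h\qquad\text{for all } a\ge1 .$$

*Step 4: summing over scales.* By item 1, $J_a(X)\le1/2$ once $a\ge\Delta^2$. Iterating the last inequality gives $J_1(X)\le1/2+Ch\ln\Delta$. Finally, (10) with $Y=X+w$ and item 5 give $L\le2D+3J_1(X)$. With (11), this proves (6). □

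## IV. Data Sets on Which the Norm Is Underestimated

We use the following two standard results.

**Lemma IV.1** (Berry–Esseen Bound). *Let $\xi_1,\dots,\xi_q$ be i.i.d. in $[0,B]$ with variance $\sigma^2$, where $q\sigma^2\ge10^4B^2$. With probability at least 0.29, their average is at most $\mathbb E\xi_1-\sigma/(2\sqrt q)$.*

Indeed, the corresponding normal probability exceeds 0.3, and the approximation error is at most $B/(\sigma\sqrt q)\le0.01$.

**Lemma IV.2** (Matrix Bernstein Inequality [6]). *Let $F_1,\dots,F_q$ be independent, centered, symmetric $d\times d$ matrices with $\|F_l\|\le B$ and $\|\sum_l\mathbb EF_l^2\|\le V$. For all $s\ge0$,*

$$\Pr\Big\{\Big\|\sum_lF_l\Big\|\ge s\Big\}\le2d\exp\Big(-\frac{s^2/2}{V+Bs/3}\Big).$$

### A. Grids for the Gaussian Kernel

Grids also serve as hard instances in [7], for a different error measure. There one bad direction is enough. Here $\|Z^Ty\|$ must be small in all unit directions $y$ at once.

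**Theorem IV.3.** *There is an absolute constant $C$ such that, for all $p\ge1$ and $q\ge C^p$, some data set in $\mathbb R^p$ satisfies*

$$\Pr\big\{\|Z\|^2\le\big(1-C^{-p}q^{-2/(p+4)}\big)\|K\|\big\}\ge1/4 .$$

*Proof.* For an integer $N\ge2$ chosen below, take the grid $\{2i-N-1:1\le i\le N\}^p$. Then $n=N^p$ and $K=K_1^{\otimes p}$, where $K_1(i,j)=a_{|i-j|}$ and $a_m=e^{-2m^2}$.

*Step 1: the spectrum in one dimension.* Let $\alpha=1+2\sum_{m\ge1}a_m<1.3$. Extend $u\in\mathbb R^N$ by zeros to $\mathbb Z$. Then

$$u^T(\alpha I-K_1)u=\sum_{m\ge1}a_m\sum_{i\in\mathbb Z}(u_{i+m}-u_i)^2 .$$

Let $H$ be the tridiagonal matrix with $u^THu=\sum_{i\in\mathbb Z}(u_{i+1}-u_i)^2$. The inner sum above is at most $m^2u^THu$, and $\sum_mm^2a_m\le1.01a_1$. Hence

$$a_1H\preceq\alpha I-K_1\preceq1.01\,a_1H. \tag{15}$$

The eigenvalues of $H$ are $h_j=4\sin^2\frac{\pi j}{2N+2}\ge j^2/N^2$, and $h_j\ge3h_1$ for $j\ge2$. By (15), the eigenvalues of $K_1$, in decreasing order, satisfy

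$$1-\frac{\lambda_j(K_1)}{\lambda_1(K_1)}\ge\frac{a_1(h_j-1.01h_1)}{1.3}\ge\frac{j^2}{20N^2}\qquad(j\ge2). \tag{16}$$

Let $u$ be the nonnegative unit top eigenvector of $K_1$. By (15), $u^THu\le1.01h_1\le10/N^2$. Therefore

$$\max_iu_i^2\le\tfrac12\sum_{i\in\mathbb Z}|u_{i+1}^2-u_i^2|\le\sqrt{u^THu}\le4/N,$$

and so $\|u\|_1\ge\sqrt N/2$. For a scalar frequency $|w|\le1/N$, this gives $|\hat u(w)|\ge\cos(1)\sqrt N/2$. Thus $\mathbb E|\hat u(w)|^4\ge c_0N\lambda_1(K_1)^2$ for an absolute constant $c_0\in(0,1)$. Since $v=u^{\otimes p}$,

$$\beta:=\mathbb E|\hat v(w)|^4/\lambda^2\ge c_0^pn .$$

*Step 2: the top direction fluctuates downward.* Put $F=(ZZ^T-K)/\lambda$ and $t=\sqrt{n/q}$. Assume for now that $t\le c_0^{p/2}/300$.

The variable $(v^Tz)^2/\lambda$ has mean 1 and lies in $[0,2n]$. By (1) and $\beta\ge1$, its variance is $\frac32\beta-1\ge c_0^pn/2$. Lemma IV.1 gives

$$\Pr\{v^TFv\le-c_0^{p/2}t/3\}\ge0.29. \tag{17}$$

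*Step 3: the other directions recover little.* The eigenvectors of $K$ are tensor products of eigenvectors of $K_1$. For $j\ge0$, let $P_j$ project onto the span of the products whose indices are all at most $2^j$. Then $P_0=vv^T$, the rank of $P_j$ is at most $2^{jp}$, and $P_j=I$ for large $j$. Let $e_j=\|P_jFP_j\|$.

For a unit vector $y$ and $j\ge1$, put $y_j=(P_j-P_{j-1})y$. By (16),

$$y^TKy/\lambda\le1-\sum_{j\ge1}\frac{4^j}{80N^2}\|y_j\|^2 .$$

By telescoping, and since $|v^TFv|\le e_j$ for every $j$,

$$y^TFy=\Big(1-\sum_{j\ge1}\|y_j\|^2\Big)v^TFv+\sum_{j\ge1}y_j^TF(P_j+P_{j-1})y\le v^TFv+3\sum_{j\ge1}e_j\|y_j\| .$$

Adding these inequalities and maximizing over each $\|y_j\|$ yields

$$\|Z\|^2/\lambda\le1+v^TFv+180N^2\sum_{j\ge1}4^{-j}e_j^2. \tag{18}$$

As $\|z\|^2\le2n$ and $\lambda\ge1$, Lemma IV.2 applies to $P_jFP_j$ with $B=V=2t^2$ and $d\le2^{jp}$. Since $t\le1$, it gives $\Pr\{e_j\ge st\}\le2^{jp+1}e^{-s/6}$ for $s\ge1$. Integrating, $\mathbb Ee_j^2\le Cj^2p^2t^2$.

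By Markov's inequality, the last term of (18) is at most $C_1p^2N^2t^2$ with probability at least 0.96, for an absolute constant $C_1$. Combining this with (17), with probability at least $1/4$,

$$\|Z\|^2/\lambda\le1-c_0^{p/2}t/3+C_1p^2N^2t^2. \tag{19}$$

*Step 4: the size of the grid.* Choose an absolute constant $\gamma>0$ so small that

$$\gamma^{(p+4)/2}\le\frac{c_0^{p/2}}{\max\{300,\,6C_1p^2\}}\qquad\text{for all } p\ge1 .$$

For $q\ge(2/\gamma)^{p+4}$, set $N=\lfloor\gamma q^{1/(p+4)}\rfloor\ge2$. Then $N^2t\le\gamma^{(p+4)/2}$. So the assumption in Step 2 holds, and the right side of (19) is at most $1-c_0^{p/2}t/6$. Finally, $t\ge(\gamma/2)^{p/2}q^{-2/(p+4)}$, which proves the theorem. □

### B. A Kernel with No Dimension-Free Guarantee

Consider the rational quadratic kernel $k(x,x')=(1+\|x-x'\|^2/2)^{-1}$. Its random Fourier features use $w=\sqrt s\,g$, where $g\sim N(0,I_p)$ and $s$ is an independent exponential variable of mean 1.

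**Proposition IV.4.** *For this kernel and every $q>160000$, some data set satisfies*

$$\Pr\{\|Z\|^2\le(1-1/2000)\|K\|\}\ge1/4 .$$

*Proof.* Let $A=160000$ and $\rho=q/A-1$. Take as data the $n$ standard basis vectors of $\mathbb R^n$, scaled by $\sqrt\rho$. Every entry of $K$ is at least $1/(1+\rho)$, so $\|K\|\ge An/q$.

Given the scales $s_j$ and phases $b_j$, the rows of $Z$ are i.i.d. Let $m_j=\sqrt2e^{-s_j\rho/2}\cos b_j$. By the law of large numbers, as $n\to\infty$ the matrix $(q/n)Z^TZ$ converges to $mm^T$ plus a diagonal matrix with entries in $[0,2]$. The limit has norm at most $2+\sum_jm_j^2$.

The variables $m_j^2$ are i.i.d. in $[0,2]$. Their mean is $A/q$, and their variance is

$$\frac{3}{2(1+2\rho)}-\frac1{(1+\rho)^2}\ge\frac1{2(1+2\rho)}\ge\frac A{4q}.$$

By Lemma IV.1, $\sum_jm_j^2\le A-100$ with probability at least 0.29. For large $n$ it follows that, with probability at least $1/4$,

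$$\|Z\|^2\le(A-97)n/q\le(1-1/2000)\|K\|.$$

□

## V. Conclusion and Future Work

For the Gaussian kernel, the random feature estimate of the spectral norm can be arbitrarily too large, but it is unlikely to be much too small, whatever the data. Its worst-case shortfall is $\Theta_p(q^{-2/(p+4)})$ in dimension $p$ and $\exp(-\Theta(\sqrt{\ln q}))$ overall. Grids of dimension about $\sqrt{\ln q}$ attain the latter rate.

These results concern worst-case rates. We did not optimize constants, and the constant in front of $\sqrt{\ln q}$ remains open. It would also be useful to characterize the kernels that admit a dimension-free guarantee, and to learn whether orthogonal or quasi-Monte Carlo frequencies can make the feature count polynomial in $1/\varepsilon$.
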